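# Coerciveness of single-valued and set-valued mappings versus bounded Palais-Smale sequences

Claude

*Autonomous unpublished manuscript*

Let $F$ be a set-valued mapping from a Banach space to $\mathbb R$ which has closed graph and is bounded below. We prove that $F$ is coercive if and only if, for every $M$, there is a ball outside which neither $F$ nor $F+g$ has a *bounded* Palais-Smale sequence with values at most $M$. Here $g$ is any fixed bounded function, Lipschitz on bounded sets, whose least variation along paths from $0$ to $x$ tends to infinity with $\|x\|$. The result implies the theorem of Kristály and Varga and its versions with Cerami-Zhong weights. It even suffices to exclude potential wells of $F$ and $F+g$ which escape to infinity at bounded levels. For this form of the criterion, the assumption on the variation of $g$ is also necessary.

Key words: coerciveness, bounded Palais-Smale sequence, potential well, variational principle, set-valued mappings

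AMS Subject Classification: 58E30, 49J52, 49J53

## 1 Introduction

A functional which is bounded below and satisfies a Palais-Smale condition is coercive. This is known in many smooth and nonsmooth settings, see [2], [3], [4], [5] and [11]. Kristály and Varga [9, Theorem 3.1] considered locally Lipschitz set-valued mappings which are bounded below and have nonempty compact values in $\mathbb R$. They proved that coerciveness is equivalent to their condition (w-PS); see [10] for metric spaces.

Zhong [16] showed that it is enough to test the sequences along which the derivative is $o(a(\|x_n\|))$, where $a>0$ is continuous and nonincreasing and $\int_0^\infty a=\infty$. A nonsmooth version is given in [12]. Suzuki [14] removed the continuity of the weight and showed that Zhong's condition is, in a certain sense, the weakest possible. All these criteria require control of unbounded Palais-Smale sequences.

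Our aim is to show that only bounded sequences need be tested, provided that they are tested for two mappings, $F$ and $F+g$. The function $g$ does not depend on $F$; one may take $g(x)=\sin\log(1+\|x\|)$. No decay rate of the derivative enters the criterion. For mappings which are bounded below, each of Zhong's conditions implies ours for a suitable $g$. We assume only that $F$ has closed graph, is bounded below on bounded sets, and satisfies a growth condition which is weaker than a global lower bound.

In Section 2 we study functions and their potential wells. Among the bounded functions $g$ which are Lipschitz on bounded sets, Theorem 2.1 determines exactly those for which the wells of $f$ and $f+g$ detect the coerciveness of every $f$ bounded below. We obtain the same classification for bounded Palais-Smale sequences when the space is finite dimensional or $g$ is radial. The path metric and the Green formula argument used there come from Wenger and Young [15]. The production of local minima by oscillations is familiar from Ricceri's work [13]. Bounded Palais-Smale sequences for almost every value of a parameter are provided, at minimax levels, by Struwe's monotonicity trick, see [8].

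Section 3 contains the main result, Theorem 3.1, and derives [9, Theorem 3.1] from it. It also shows that in finite dimension the coerciveness of a closed-graph mapping which is bounded below is decided by the local minimum points of $F$ and $F+g$ alone.

In what follows $X\neq\{0\}$ is a real Banach space and $B_R=\{x:\|x\|<R\}$. The letter $g$ always denotes a bounded function $X\to\mathbb R$ which is Lipschitz on bounded sets.

## 2 Single-valued case

All functions $f:X\to(-\infty,+\infty]$ in this section are bounded below on bounded sets. Such a function is *coercive* if $f(x)\to+\infty$ as $\|x\|\to\infty$.

**Definition 2.1** ([6]) *The strong slope of $f$ at a point $x$ with $f(x)<\infty$ is*
$$|\nabla f|(x)=\limsup_{z\to x}\frac{(f(x)-f(z))^+}{\|x-z\|}.$$

**Definition 2.2** *Let $a:[0,\infty)\to(0,\infty)$ be nonincreasing. The function $f$ satisfies $(PS)_a$ if every sequence $\{x_n\}$ with $\{f(x_n)\}$ bounded and $|\nabla f|(x_n)/a(\|x_n\|)\to0$ has a bounded subsequence.*

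*The function $f$ satisfies (b-PS) if for every $M\in\mathbb R$ there is $R>0$ such that no bounded sequence $\{x_n\}\subset X\setminus B_R$ satisfies $f(x_n)\le M$ and $|\nabla f|(x_n)\to0$.*

For $a\equiv1$, $(PS)_a$ is the condition (PSB) of [4]. The choice $a(r)=1/(1+r)$ is Cerami's weight, and Zhong's weights satisfy $\int_0^\infty a=\infty$. Condition (b-PS) by itself is very weak: the function $e^{-\|x\|}$ satisfies it.

**Definition 2.3** *A well of $f$ is a nonempty bounded open set $U$ such that $\inf_Uf<\inf_{\partial U}f$. Its level is $\inf_Uf$. A sequence of wells $U_k$ is escaping if $\operatorname{dist}(0,U_k)\to\infty$. The function $f$ satisfies (W) if it has no escaping sequence of wells whose levels are bounded above.*

**Proposition 2.1** *Let $f$ be lower semicontinuous. Every well of level $\ell$ contains a sequence with $f(x_n)\to\ell$ and $|\nabla f|(x_n)\to0$. Consequently (b-PS) implies (W).*

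**Proof.** Let $U$ be the well. Choose $u_n\in U$ with $f(u_n)<\min\{\ell+\frac1n,\inf_{\partial U}f\}$. The function $f$ is lower semicontinuous and bounded below on the complete space $\overline U$. Hence Ekeland's principle [7] gives $x_n\in\overline U$ such that
$$f(x_n)\le f(u_n),\qquad f(z)\ge f(x_n)-\tfrac1n\|z-x_n\|\quad\forall\,z\in\overline U .$$
The first inequality gives $x_n\in U$ and $f(x_n)\to\ell$. The second then gives $|\nabla f|(x_n)\le\frac1n$. $\square$

We now describe the perturbations. A *path* is a continuous piecewise affine map $\gamma:[0,1]\to X$, with finitely many pieces. We write $\operatorname{Var}_g(\gamma)=\int_0^1|(g\circ\gamma)'|$.

**Definition 2.4** *Put*
$$v(x)=v_g(x)=\inf\{\operatorname{Var}_g(\gamma):\ \gamma\text{ is a path from }0\text{ to }x\}.$$
*We call $g$ admissible if $v_g$ is coercive.*

Concatenation of paths shows that $|v(\gamma(b))-v(\gamma(a))|\le\int_a^b|(g\circ\gamma)'|$ for $0\le a<b\le1$. Thus $v$ is Lipschitz and bounded on bounded sets, and along every path
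$$|(v\circ\gamma)'|\le|(g\circ\gamma)'|\quad\text{a.e.}\tag{2.1}$$
If $g(x)=\varphi(\|x\|)$ is radial, then
$$v_g(x)=\int_0^{\|x\|}|\varphi'(r)|\,dr.\tag{2.2}$$
Indeed, the segment $[0,x]$ gives the upper bound. The lower bound holds because any path from $0$ to $x$ first reaches the radii in $[0,\|x\|]$ in increasing order. So a radial $g$ is admissible exactly when $\varphi$ has infinite variation.

The next statement compares our conditions with the known ones.

**Proposition 2.2** *Let $a>0$ be nonincreasing with $\int_0^\infty a=\infty$. There is an admissible radial $g$, tending to $0$ at infinity, with the following property: if $f$ is bounded below and satisfies $(PS)_a$, then $f$ and $f+g$ satisfy (b-PS).*

**Proof.** Put
$$A(r)=1+\int_0^ra(\sigma+1)\,d\sigma,\qquad\psi(\tau)=\frac{\sin\tau}{1+\tau},\qquad g(x)=\psi(\log A(\|x\|)).$$
Since $A(r)\to\infty$ and $\psi$ has infinite variation on $[0,\infty)$, $g$ is admissible and tends to $0$. We have $|\psi'|\le2$. So, for $\|x\|\ge1$, the Lipschitz constant of $g$ on the ball of radius $1$ about $x$ is at most $2a(\|x\|)/A(\|x\|-1)$.

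Suppose that $h\in\{f,f+g\}$ violates (b-PS) for some $M$. As $a$ is bounded away from zero on bounded sets, for each $k\ge1$ there is $x_k$ with
$$\|x_k\|\ge k,\qquad h(x_k)\le M,\qquad|\nabla h|(x_k)\le a(\|x_k\|)/k .$$
Then $\{f(x_k)\}$ is bounded and
$$\frac{|\nabla f|(x_k)}{a(\|x_k\|)}\le\frac1k+\frac2{A(k-1)}\to0,$$
which contradicts $(PS)_a$. $\square$

Two lemmas allow us to treat a general $g$ like a radial one. The first is an instance of the argument of [15, Lemma 10], and we include its proof for completeness.

**Lemma 2.1** *If $\theta:\mathbb R\to\mathbb R$ is Lipschitz, then $\int_0^1\theta(v\circ\gamma)\,(g\circ\gamma)'$ depends only on the endpoints of the path $\gamma$.*

**Proof.** A closed path is a sum of oriented boundaries of triangles, possibly degenerate, with a vertex at $0$. So it suffices to show that the integral vanishes along the image of $\partial\Delta$ under a linear map $P:\mathbb R^2\to X$, where $\Delta$ is the standard triangle.

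The functions $p=\theta\circ v\circ P$ and $q=g\circ P$ are Lipschitz on bounded sets. By (2.1) and the theorems of Rademacher and Fubini, at almost every point both are differentiable and
$$|\nabla p\cdot e|\le\operatorname{Lip}(\theta)\,|\nabla q\cdot e|$$
for all $e\in\mathbb Q^2$, hence for all $e\in\mathbb R^2$. At such a point $\nabla p$ is a multiple of $\nabla q$. Green's formula, which extends to Lipschitz functions by mollification, gives
$$\int_{\partial\Delta}p\,dq=\int_\Delta\det(\nabla p,\nabla q)=0.\qquad\square$$

**Lemma 2.2** *Let $x\in X$. For $0<s<v(x)$ let $V_s(x)$ be the connected component of $\{v>s\}$ which contains $x$. Then:*

*(i) $\partial V_s(x)\ne\emptyset$, and on this set $v=s$ and $g$ has a constant value $t_x(s)$;*

*(ii) for $0<a<b<v(x)$, the total variation of $t_x$ on $[a,b]$ is at least $b-a$.*

**Proof.** (i) The set $V=V_s(x)$ is open and nonempty and omits $0$, so $\partial V\neq\emptyset$. A boundary point of a component of the open set $\{v>s\}$ does not belong to that set. Hence $v=s$ on $\partial V$.

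Fix $\eta>0$ and a Lipschitz function $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,s-\eta]$ and to $0$ on $[s,\infty)$. Let $\Phi(z)$ be the integral of Lemma 2.1 along any path from $0$ to $z$. The function $\Phi$ is Lipschitz on bounded sets. Any two points of $V$ are joined by a path in $V$, on which the integrand vanishes. Therefore $\Phi$ is constant on $\overline V$.

Let $z\in\partial V$, and take a path $\gamma$ from $0$ to $z$ with $\operatorname{Var}_g(\gamma)\le s+\eta$. Put $w(\tau)=\int_0^\tau|(g\circ\gamma)'|$. Since $v\circ\gamma\le w$, we get
$$|g(z)-g(0)-\Phi(z)|\le\int_{\{w>s-\eta\}}w'\le2\eta .$$
So the oscillation of $g$ on $\partial V$ is at most $4\eta$, and $\eta$ is arbitrary.

(ii) Put $p(\tau)=v(\tau x)$, $q(\tau)=g(\tau x)$ and
$$\sigma(s)=\max\{\tau\in[0,1]:\ \tau x\notin V_s(x)\}.$$
The function $\sigma$ is nondecreasing, and $\sigma(s)x\in\partial V_s(x)$. Hence
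$$p(\sigma(s))=s,\qquad q(\sigma(s))=t_x(s).$$
By (2.1), there is a null set $N\subset[0,1]$, containing $0$ and $1$, outside which $p,q$ are differentiable and $|p'|\le|q'|$. The set $p(N)$ is null because $p$ is Lipschitz. Thus, for almost every $s$, we have $\sigma(s)\notin N$ and $\sigma$ is differentiable at $s$. For these $s$ the chain rule gives
$$|t_x'(s)|=|q'(\sigma(s))\sigma'(s)|\ge|p'(\sigma(s))\sigma'(s)|=1 .$$
If the variation of $t_x$ on $[a,b]$ is finite, it is at least $\int_a^b|t_x'|\ge b-a$. $\square$

The following proposition is the central step. It needs no continuity of $f$.

**Proposition 2.3** *Let $g$ be admissible, and suppose that*
$$\liminf_{\|x\|\to\infty}\frac{f(x)}{v_g(x)}>-\frac12.\tag{2.3}$$
*If $c=\liminf_{\|x\|\to\infty}f(x)<+\infty$, then $f$ or $f+g$ has an escaping sequence of wells whose levels are bounded above. If moreover $g$ tends to $0$ at infinity, the levels can be taken to tend to $c$.*

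**Proof.** If $\dim X\ge2$, let $E=X$. If $\dim X=1$, let $E$ be a closed half-line from $0$ along which the lower limit of $f$ at infinity is $c$. In both cases $E\setminus B_R$ is connected for every $R>0$.

For $s>0$, let $V_s$ be the component of $\{v>s\}$ which contains $E\setminus B_R$ for large $R$, and let $\Gamma_s=\partial V_s$. Then $\overline V_s\subset E$, the sets $E\setminus V_s$ and $\Gamma_s$ are bounded, and $\overline V_b\subset V_a$ for $a<b$. Also $\operatorname{dist}(0,V_s)\to\infty$ as $s\to\infty$, because $v$ is bounded on bounded sets.

By Lemma 2.2, $v=s$ on $\Gamma_s$, and $g$ has a constant value $t(s)$ there. Applying part (ii) with any $x\in V_b$, we obtain
$$\operatorname{Var}(t;[a,b])\ge b-a\qquad(0<a<b).\tag{2.4}$$
The set $U_{a,b}=V_a\setminus\overline V_b$ is bounded and open, and
$$\partial U_{a,b}\subset\Gamma_a\cup\Gamma_b,\qquad\Gamma_s\subset U_{a,b}\quad(a<s<b).\tag{2.5}$$

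Put $h_0=f$ and $h_1=f+g$. For $i=0,1$ let
$$c_i=\liminf_{x\in E,\ \|x\|\to\infty}h_i(x)<+\infty,\qquad m_i(s)=\inf_{\Gamma_s}h_i>-\infty .$$
Then $c_0=c$, $m_1=m_0+t$, and $\inf_{\overline V_s}h_i\to c_i$ as $s\to\infty$. If $g$ tends to $0$ at infinity, then $c_1=c$ as well. So it suffices to show that some $h_i$ has an escaping sequence of wells with levels tending to $c_i$.

Suppose not. Then there are $s_0>0$ and real numbers $d_i>c_i$ such that
$$\text{no }U_{a,b}\text{ with }a\ge s_0\text{ is a well of }h_i\text{ of level less than }d_i\qquad(i=0,1).\tag{2.6}$$

*Step 1: $m_i(s)\to c_i$ as $s\to\infty$.* We already know that $\liminf m_i\ge c_i$. Assume that $\limsup m_i>c_i$, and choose $d$ with $c_i<d<\min\{d_i,\limsup m_i\}$. Take $a\ge s_0$ with $m_i(a)>d$, then $x\in V_a$ with $h_i(x)<d$, and then $b>v(x)$ with $m_i(b)>d$. We have $x\in U_{a,b}$, so by (2.5) this set is a well of level less than $d$. This contradicts (2.6).

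After increasing $s_0$, we may therefore assume that $m_i<d_i$ on $[s_0,\infty)$.

*Step 2: $m_i$ is eventually monotone.* By (2.5) and (2.6),
$$m_i(s)\ge\min\{m_i(a),m_i(b)\}\qquad(s_0\le a<s<b).\tag{2.7}$$
If $m_i$ is not nondecreasing on $[s_0,\infty)$, there are $s_0\le a<a'$ with $m_i(a')<m_i(a)$. For every $b>a'$, (2.7) gives $m_i(b)\le m_i(a')<m_i(a)$. A second use of (2.7) gives $m_i(s)\ge m_i(b)$ for $a'\le s<b$. So $m_i$ is nonincreasing on $[a',\infty)$.

*Step 3.* Let both $m_0$ and $m_1$ be monotone on $[s_1,\infty)$, where $s_1\ge s_0$. Since $t=m_1-m_0$ is bounded, (2.4) yields
$$b-s_1\le|m_0(b)-m_0(s_1)|+|m_1(b)-m_1(s_1)|\le2|m_0(b)|+C$$
for all $b>s_1$, with $C$ independent of $b$. As $m_0<d_0$, it follows that $m_0(b)\le-\frac b2+C'$ for large $b$.

Choose $x_b\in\Gamma_b$ with $f(x_b)\le m_0(b)+1$. Then $v(x_b)=b$ and $\|x_b\|\to\infty$, which contradicts (2.3). $\square$

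When distant wells are excluded at all levels at once, we also obtain a rate of growth.

**Corollary 2.1** *Let $g$ be admissible and let $f$ satisfy (2.3). If, for some $R$, neither $f$ nor $f+g$ has a well disjoint from $B_R$, then $f\ge\frac12v_g-C$ on $X$ for some constant $C$.*

**Proof.** By Proposition 2.3, $h_0=f$ and $h_1=f+g$ are coercive, hence bounded below. Fix $s_0>\sup_{B_R}v$. It suffices to consider $x$ with $f(x)<\infty$ and $v(x)>s_0$. For $s_0\le s<v(x)$ put $m_i(s)=\inf_{\partial V_s(x)}h_i$.

If $h_i(z)<m_i(s)$ for some $z\in V_s(x)$, then by coerciveness $V_s(x)\cap B_r$ is a well for large $r$. This well is disjoint from $B_R$, which is impossible. So $m_i(s)$ is the infimum of $h_i$ on $\overline{V_s(x)}$.

Thus $m_i$ is nondecreasing and takes values in $[\inf_Xh_i,\,h_i(x)]$. Since $t_x=m_1-m_0$, Lemma 2.2 gives
$$v(x)-s_0\le\sum_{i=0}^1\Big(h_i(x)-\inf_Xh_i\Big)\le2f(x)-2\inf_Xf+2\sup_X|g|.\qquad\square$$

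We can now identify the perturbations which detect coerciveness.

**Theorem 2.1** *Let $g$ be bounded and Lipschitz on bounded sets. The following assertions are equivalent:*

*(a) $g$ is admissible;*

*(b) every $f$ bounded below such that $f$ and $f+g$ satisfy (W) is coercive.*

*They imply*

*(c) every lower semicontinuous $f$ bounded below such that $f$ and $f+g$ satisfy (b-PS) is coercive.*

*If $g$ is radial or $\dim X<\infty$, then (c) also implies (a). The implications leading to (a) remain true if only real functions $f$ which are Lipschitz on bounded sets are tested.*

**Proof.** If $g$ is admissible, every function bounded below satisfies (2.3). So (a) implies (b) by Proposition 2.3, and (b) implies (c) by Proposition 2.1. From now on suppose that $g$ is not admissible.

*Failure of (b).* The function $f=v$ is nonnegative and not coercive. Let $U$ be a bounded open set with $0\notin U$, and let $x\in U$ and $\eta>0$. A path from $0$ to $x$ with $\operatorname{Var}_g\le v(x)+\eta$ meets $\partial U$ at some point $z$. Then
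$$v(z)+|g(x)-g(z)|\le v(x)+\eta .$$
Hence $\inf_{\partial U}(v+\lambda g)\le\inf_U(v+\lambda g)$ for $|\lambda|\le1$. In other words,
$$\text{every well of }v+\lambda g\text{ contains }0\qquad(|\lambda|\le1).\tag{2.8}$$
In particular, $f$ and $f+g$ satisfy (W).

*Failure of (c) for radial $g$.* Put
$$f_*(x)=e^{-\|x\|}-\tfrac12\big(v(x)+g(x)\big).\tag{2.9}$$
Then $f_*+g=e^{-\|\cdot\|}-\frac12(v-g)$. By (2.2), both $v+g$ and $v-g$ are nondecreasing along rays from $0$. So $f_*$ and $f_*+g$ have slope at least $e^{-\|x\|}$ at $x$, and they satisfy (b-PS). Since $g$ is not admissible, (2.2) shows that $f_*$ is bounded.

*Failure of (c) for $\dim X<\infty$.* For a sequence $\delta=(\delta_k)_{k\ge1}$ with $0\le\delta_k\le2^{-k}$, put
$$L_\delta(\gamma)=\operatorname{Var}_g(\gamma)+\sum_{k\ge1}\delta_k\int_{\gamma^{-1}(B_k)}\|\gamma'\| .$$
Let $w_\delta(x)$ be the infimum of $L_\delta$ over the paths from $0$ to $x$. This function is Lipschitz on bounded sets. Write $\delta^k=(\delta_1,\dots,\delta_k,0,\dots)$, and fix a real number $K>\liminf_{\|x\|\to\infty}v(x)$.

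We choose inductively numbers $\delta_k>0$ and paths $P_k$ from $0$ to points outside $B_k$, so that
$$L_{\delta^k}(P_j)<K\quad(j\le k),\qquad\liminf_{\|x\|\to\infty}w_{\delta^k}(x)<K.\tag{2.10}$$
This holds for $k=0$. Assume it for $k-1$, and abbreviate $L=L_{\delta^{k-1}}$ and $w=w_{\delta^{k-1}}$. There are $K'<K$ and paths $\gamma_n$ from $0$ to points $x_n$ such that $k<\|x_n\|\to\infty$ and $L(\gamma_n)\le K'$. Take $P_k=\gamma_1$.

Let $z_n$ be the last point of $\gamma_n$ on $\partial B_k$, and let $\beta_n$ be the part of $\gamma_n$ after it. Then $\beta_n$ avoids $B_k$ and $w(z_n)+L(\beta_n)\le K'$. By compactness we may assume that $z_n\to z$. Fix a path $\alpha$ from $0$ to $z$ with $L(\alpha)<w(z)+\frac12(K-K')$.

Consider the paths formed by $\alpha$, the segment $[z,z_n]$ and $\beta_n$. They end at $x_n$, the upper limit of their $L$-values is less than $K$, and their lengths inside $B_k$ are bounded. Hence (2.10) holds for every sufficiently small $\delta_k>0$.

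Let $f=w_\delta\ge0$. Since $L_\delta(P_j)\le K$ for all $j$, the function $f$ is not coercive. Let $x\in B_k\setminus\{0\}$, and let $r>0$ be so small that the closed ball of radius $r$ about $x$ lies in $B_k\setminus\{0\}$. Take a path from $0$ to $x$ with $L_\delta\le f(x)+r^2$, and let $z$ be its last point with $\|z-x\|=r$. Then
$$f(z)+|g(x)-g(z)|+\delta_kr\le f(x)+r^2 .$$
Letting $r\to0$, we see that $f$ and $f+g$ have slope at least $\delta_k$ on $B_k\setminus\{0\}$. So both satisfy (b-PS). $\square$

## 3 Set-valued case

In this section $F$ is a set-valued mapping from $X$ to $\mathbb R$ which satisfies

(H) $\ Graph(F)=\{(x,y):y\in F(x)\}$ is closed, and $F(B_R)$ is bounded below for every $R$.

The values may be empty or unbounded. We put $\min F(x)=+\infty$ if $F(x)=\emptyset$, and we call $F$ *coercive* if $\min F$ is coercive. The mapping $(F+g)(x)=F(x)+g(x)$ also satisfies (H), and $\min(F+g)=\min F+g$.

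The mappings of [9, Theorem 3.1] satisfy (H). Indeed, they are bounded below, their values are closed, and $F(x')\subset F(x)+l\|x'-x\|[-1,1]$ for $x'$ near $x$.

We use the contingent derivative [1]. For $(x,y)\in Graph(F)$, we have $w\in DF(x,y)(u)$ if there are $\tau_k\to0^+$ and $(u_k,w_k)\to(u,w)$ such that $y+\tau_kw_k\in F(x+\tau_ku_k)$. For locally Lipschitz $F$ this is the derivative used in [9], see [1, Proposition 5.1.4].

**Definition 3.1** *A Palais-Smale sequence of $F$ is a sequence $\{(x_n,y_n)\}\subset Graph(F)$ such that, for some $\varepsilon_n\to0^+$,*
$$DF(x_n,y_n)(u)+\varepsilon_n\|u\|\subset\mathbb R_+\quad\forall\,u\in X.\tag{3.1}$$
*The mapping $F$ satisfies (b-PS) if for every $M\in\mathbb R$ there is $R>0$ such that $F$ has no Palais-Smale sequence with $\{x_n\}$ bounded, $\|x_n\|\ge R$ and $y_n\le M$.*

In these terms, condition (w-PS) of [9] requires $\{x_n\}$ to have a bounded subsequence for every Palais-Smale sequence with $\{y_n\}$ bounded.

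**Proposition 3.1** *Let $F$ satisfy (H) and put $f=\min F$. Then $f$ is lower semicontinuous. If $f(x)<\infty$ and $|\nabla f|(x)<\varepsilon$, then*
$$DF(x,f(x))(u)+\varepsilon\|u\|\subset\mathbb R_+\quad\forall\,u\in X .$$

**Proof.** Let $x_n\to x$ and $f(x_n)\to\ell<+\infty$. By (H), $\ell$ is finite and belongs to $F(x)$. So $f(x)\le\ell$.

Next let $w\in DF(x,f(x))(u)$, with $\tau_k,u_k,w_k$ as above. For large $k$,
$$f(x)+\tau_kw_k\ge f(x+\tau_ku_k)\ge f(x)-\varepsilon\tau_k\|u_k\| .$$
Dividing by $\tau_k$ and passing to the limit gives $w\ge-\varepsilon\|u\|$. $\square$

Under its hypotheses, [9, Lemma 3.1] produces an unbounded Palais-Smale sequence at the level $c$ below. The next statement produces bounded ones at nearby levels.

**Proposition 3.2** *Let $F$ satisfy (H), and suppose that $c=\liminf_{\|x\|\to\infty}\min F(x)$ is finite. Let $g$ be admissible and tend to $0$ at infinity. Then there are $G\in\{F,F+g\}$ and numbers $\ell_k\to c$ such that, for every $k$, $G$ has a bounded Palais-Smale sequence with $\|x_n\|\ge k$ and $y_n\to\ell_k$.*

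**Proof.** Since $c$ is finite, $\min F$ satisfies (2.3). Proposition 2.3 gives, for one of the two mappings $G$, wells $U_k\subset X\setminus B_k$ of $\min G$ with levels $\ell_k\to c$. Apply Propositions 2.1 and 3.1 in each $U_k$. $\square$

**Theorem 3.1** *Let $X$ be a Banach space, and let $g$ be bounded, Lipschitz on bounded sets and admissible. Let $F$ satisfy (H) and*
$$\liminf_{\|x\|\to\infty}\frac{\min F(x)}{v_g(x)}>-\frac12,\tag{3.2}$$
*which holds in particular if $\inf F(X)>-\infty$. The following assertions are equivalent:*

*(i) $F$ is coercive;*

*(ii) the mappings $F$ and $F+g$ satisfy (b-PS);*

*(iii) the functions $\min F$ and $\min F+g$ satisfy (b-PS);*

*(iv) the functions $\min F$ and $\min F+g$ satisfy (W).*

**Proof.** Assume (i) and fix $M$. Outside some ball we have $\min F>M+\sup|g|$, so neither $F$ nor $F+g$ has a value $y\le M$ there. This gives (ii).

Let $G\in\{F,F+g\}$ and $h=\min G$. By Proposition 3.1, any sequence with $|\nabla h|(x_n)\to0$ yields, after finitely many terms are dropped, the Palais-Smale sequence $\{(x_n,h(x_n))\}$ of $G$. So (ii) implies (iii).

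Both functions in (iii) are lower semicontinuous and bounded below on bounded sets. Hence (iii) implies (iv) by Proposition 2.1. Finally, (iv) implies (i) by Proposition 2.3. $\square$

The case $a\equiv1$ of the first corollary contains [9, Theorem 3.1].

**Corollary 3.1** *Let $F$ have closed graph and $\inf F(X)>-\infty$. Let $a>0$ be nonincreasing with $\int_0^\infty a=\infty$. Then $F$ is coercive if and only if $\{x_n\}$ has a bounded subsequence whenever $\{(x_n,y_n)\}\subset Graph(F)$ satisfies (3.1) with $\{y_n\}$ bounded and $\varepsilon_n/a(\|x_n\|)\to0$.*

**Proof.** Necessity is immediate. Conversely, apply Proposition 3.1 with $f=\min F$ and $\varepsilon_n=|\nabla f|(x_n)+a(\|x_n\|)/n$. It shows that the stated condition implies $(PS)_a$ for $f$. With the function $g$ of Proposition 2.2, assertion (iii) of Theorem 3.1 then holds. $\square$

By a local minimum point of $F$ we mean, as in [9], a local minimum point of $\min F$.

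**Corollary 3.2** *Let $F$ have closed graph and $\inf F(X)>-\infty$, and let $g$ be admissible. Assume that, for every $\lambda\in\mathbb R$, each bounded Palais-Smale sequence of $F+\lambda g$ has a convergent subsequence. (This is automatic if $\dim X<\infty$.)*

*If $F$ is not coercive, then for all $\lambda\in\mathbb R$, with at most one exception, $F+\lambda g$ has local minimum points $z_k$ with $\|z_k\|\to\infty$ and $\{\min F(z_k)\}$ bounded.*

*In particular, $F$ is coercive if and only if, for every $M$, the local minimum points of $F$ and of $F+g$ which lie in $\{\min F\le M\}$ form a bounded set.*

**Proof.** Put $f=\min F$. Suppose that $f+\lambda g$ and $f+\mu g$ satisfy (W), where $\lambda\neq\mu$. The function $(\mu-\lambda)g$ is admissible, so Theorem 3.1 shows that $F+\lambda g$ is coercive. Then so is $F$.

Hence, if $F$ is not coercive, for all $\lambda$ but at most one the function $h=f+\lambda g$ has an escaping sequence of wells $U_k$ with bounded levels. By Propositions 2.1 and 3.1 and the compactness assumption, some minimizing sequence of $h$ in $U_k$ converges to a point $z_k\in\overline U_k$. Lower semicontinuity gives
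$$h(z_k)\le\inf_{U_k}h<\inf_{\partial U_k}h .$$
So $z_k\in U_k$, and it is a local minimum point. For the last assertion, note that $\lambda=0$ and $\lambda=1$ cannot both be exceptional. $\square$

**Remark 3.1** The following examples show in what sense these results are sharp. Functions are regarded as mappings with one-point values.

(a) One test mapping never suffices. For any $g$, the function $f=e^{-\|\cdot\|}-g$ is bounded, although $f+g$ satisfies (b-PS).

(b) The strict inequality in (3.2) cannot be replaced by $\ge$. Let $g$ be radial and admissible, and let $f_*$ be given by (2.9). Then $f_*/v_g\to-\frac12$, so $f_*$ is not coercive. At $x\neq0$, the contingent derivatives of $f_*$ and $f_*+g$ in the direction $x/\|x\|$ each contain a number not exceeding $-e^{-\|x\|}$. Hence (ii) holds.

(c) The factor $\frac12$ in Corollary 2.1 is optimal for every admissible $g$. Take $f=\frac12(v_g-g)$ and use (2.8).

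(d) Already among mappings bounded below, Theorem 2.1 shows that admissibility of $g$ is necessary for (iv) to imply (i), in every Banach space. It is necessary for (iii) to imply (i) when $g$ is radial or $\dim X<\infty$. We do not claim the latter necessity for nonradial $g$ in infinite dimension.

(e) The compactness assumption in Corollary 3.2 cannot be omitted. On $X=L^2(0,1)$, the function $f(x)=\int_0^1t\,x(t)^2\,dt$ is nonnegative and not coercive. Let $g(x)=\sin\log(1+\|x\|)$. A nonzero local minimum point of $f+\lambda g$ would satisfy $(2t+\mu)x(t)=0$ a.e. for some constant $\mu$, which is impossible.
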